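# Soft Decoupling Is Hard Decoupling: A Tight Exchange Rate between Order and Value in Individual-Level Unbiased Learning to Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

In individual-level Unbiased Learning to Rank (ULTR), the same features drive both relevance and observation, so click rates do not determine relevance. The Lipschitz and Bernoulli Decoupling (LBD) framework therefore replaces the goal of recovering relevance values (hard decoupling) by that of recovering their order (soft decoupling). We ask how much this relaxation gains.

For exact recovery it gains nothing. For every positive Lipschitz constant, the two goals are equivalent on $\mathbb R^l$ when $l\ge2$, and we characterize all feature sets on which they are equivalent. For approximate recovery we find the exchange rate. If the features have bounded density and log-relevance is undetermined by $\delta$ on a constant fraction of the documents, then the order is undetermined on a fraction $\Omega(\delta^{l/(l-1)})$ of the pairs. A construction with two positions matches the full bound up to universal constants. The bound requires no continuity of relevance, and it extends to inexact click prediction and incomplete logs.

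## 1 Introduction

Click logs are a plentiful source of supervision for ranking models, but a click reflects both whether a document is relevant and whether it was seen. Unbiased Learning to Rank (ULTR) separates these effects by writing the click rate as a product of relevance and observation [9]. When observation depends only on position, a well-connected log determines relevance up to one multiplicative constant [4]. This constant cancels in every comparison, so the ranking is known even though the values are not.

Chen et al. [3] introduced the *individual-level* setting, in which observation also depends on the document's features. Their LBD framework bounds the Lipschitz constant of the observation model by $\beta$ and keeps its expected output above a level $t$. They distinguish *hard decoupling*, in which every model fitting the clicks has the right relevance values, from *soft decoupling*, in which every such model has the right order. They pursue the second goal and give sufficient conditions for a fixed pair of documents.

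This raises a question: **is soft decoupling easier than hard decoupling?** The position-based case suggests that it is. A smooth observation model should make similar errors on similar documents, and comparisons should cancel them. Every additional position adds constraints that could tie these errors together more firmly.

We show that the cancellation has a strict limit once $\beta>0$. Shrinking an observation model frees part of its Lipschitz budget, and the freed budget can be spent on reordering documents. A splicing argument makes this work in any region where relevance is uncertain, even if it is fully determined elsewhere. The order then survives only if documents of nearly equal relevance are also close in feature space. Since relevance is a single number, this forces the region to be one-dimensional.

Our contributions are:

1. We prove that soft and hard decoupling are equivalent precisely when no open piece of the feature set lies on a Lipschitz curve (Theorem 1). On a finite collection, soft decoupling bounds the *sum* of the relevance errors (Theorem 2).
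2. We determine, up to universal constants, the smallest ranking error compatible with a given relevance error (Theorems 3 and 4). The exponent is $l/(l-1)$, so the benefit of the relaxation fades as features are added.
3. We extend the lower bound to inexact and differentiable models. For Lipschitz constraints on log-observation, we show that soft decoupling is equivalent to recovery up to scale (Theorem 5).

## 2 Related Work

**Identifiability in ULTR.** Oosterhuis [14] showed that a perfect click fit can leave relevance undetermined. The closest result to ours is that of Chen et al. [4]: with discrete bias factors, relevance is identifiable up to scale exactly when a graph built from the log is connected. Hager et al. [7] extended this to additive two-tower models with overlapping features. Both papers study recovery up to a constant, which suffices for ranking. We study the converse, namely how much about the values must be known if the order is known. We are not aware of an earlier converse for individual-level observation.

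**Ranking and Probability Estimation.** In supervised learning, accurate probabilities yield accurate rankings [1, 5]. A ranking can be converted back into values with the help of labeled data [13, 16]. Our converse uses no labels. In positive-unlabeled learning, Kato et al. [8] identify the order without the values by assuming that selection preserves the order. Our results show that a Lipschitz assumption on $\mathbb R^l$, $l\ge2$, gives no such separation. The sources of our techniques are discussed in § A.

## 3 Preliminaries

Documents are feature vectors in a nonempty set $\mathcal X\subseteq\mathbb R^l$, equipped with the Euclidean norm. Positions are indexed by $p\in[n]$. Under the examination hypothesis, the click rate is

$$c_p(x)=r(x)\,o_p(x),$$

where the relevance $r$ and the observation $o_p$ take values in $(0,1]$. We assume that all click rates are known at all positions. Throughout, $\beta>0$ and $t\in[0,1)$ are fixed.

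**Definition 1 (Fit).** *A function $\hat r:\mathcal X\to(0,1]$ is a fit if, for every $p$, the function $\hat o_p=c_p/\hat r$ is $\beta$-Lipschitz and takes values in $[t,1]$.*

Fits are the ranking models of LBD that predict clicks without bias. Here $\hat o_p$ is the expected output after Bernoulli sampling, and $\beta$ bounds the Lipschitz constant of that expectation. The case $t=0$ is the Lipschitz Observation Model alone. The differentiability assumed in [3] is treated in § 5.

**Assumption 1 (Realizability).** *The true relevance $r$ is a fit.*

An *instance* is a pair $(r,o)$ satisfying Assumption 1.

**Definition 2 (Hard and Soft Decoupling [3]).** *Hard decoupling holds if every fit equals $r$. Soft decoupling holds if $r(x)\ge r(y)$ implies $\hat r(x)\ge\hat r(y)$ for every fit $\hat r$ and all $x,y$.*

Let $\underline r$ and $\overline r$ be the pointwise infimum and supremum of all fits. Both are fits, because bounded suprema and infima of $\beta$-Lipschitz functions are $\beta$-Lipschitz.

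**Definition 3 (Hard and Soft Error).** *The hard error of a document is*

$$H(x)=\log\big(\overline r(x)/\underline r(x)\big).$$

*For independent documents $X,Y$ drawn from a distribution $\mu$, the soft error is*

$$K=\sup_{\text{fits }r',r''}\Pr\Big[\big(r'(X)-r'(Y)\big)\big(r''(X)-r''(Y)\big)<0\Big].$$

Whenever $\mu$ is used, the click rates are assumed Borel. The quantity $K$ is the diameter of the set of fits in Kendall distance.

Every fit is the true relevance of an instance with the same click rates. If clicks are independent given features and positions, no experiment distinguishes these instances. Any learner therefore misorders an expected fraction of at least $K/2$ of the pairs in the worst case over them, whatever the number of clicks or interventions.

## 4 Our Analysis

We describe the mechanism in § 4.1, and apply it to exact decoupling in § 4.2 and approximate decoupling in § 4.3. All proofs are in Appendix § B.

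### 4.1 Splicing Two Fits

Call $m:\mathcal X\to(0,1]$ a *damper* if

$$|m(x)-m(y)|\le\beta\|x-y\|\big(1-\min\{m(x),m(y)\}\big)\quad\text{for all }x,y.$$

The further a damper lies below $1$, the faster it may vary.

**Lemma 1 (Splicing).** *If $r'$ and $r''$ are fits and $m$ is a damper, then $\min\{r'',\,r'/m\}$ is a fit.*

The class of dampers depends on neither the clicks nor the number of positions. This lets us convert any disagreement about values into a disagreement about order.

**Lemma 2 (Local Freedom).** *Let $r',r''$ be fits with $r''\ge e^\delta r'$ on a set $S$, where $\delta>0$. For every $2\beta$-Lipschitz $\psi:\mathcal X\to[-1,1]$, there are fits $r_+,r_-$ with*

$$r_\pm=r'\exp\big(3\delta/4\pm\delta\psi/4\big)\quad\text{on }S.$$

*They order $x,y\in S$ strictly oppositely whenever*

$$|\log r'(x)-\log r'(y)|<\tfrac\delta4\,|\psi(x)-\psi(y)|.\tag{1}$$

### 4.2 Exact Decoupling

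A *Lipschitz curve* is the image of a Lipschitz map $[0,\infty)\to\mathbb R^l$.

**Theorem 1 (Soft Equals Hard).** *For any number of positions, the following are equivalent.*

1. *Every instance on $\mathcal X$ with soft decoupling also has hard decoupling.*
2. *No nonempty relatively open subset of $\mathcal X$ lies on a Lipschitz curve.*

*In particular, the two notions coincide on $\mathbb R^l$ if and only if $l\ge2$.*

**Remark 1.** *The position-based model is a singular case. At $\beta=0$, all fits are constant multiples of $r$, so soft decoupling holds while hard decoupling usually fails. On $\mathbb R^l$ with $l\ge2$, an arbitrarily small $\beta>0$ removes the distinction.*

**Remark 2.** *The theorem also restricts the tuning of $\beta$. Suppose the true observation is $\alpha$-Lipschitz with $\alpha<\beta$, and put $k=1-\max_p o_p$. For small $\varepsilon>0$, the functions $(1+\varepsilon k)o_p$ lie in $[t,1]$ and are $(1+2\varepsilon)\alpha$-Lipschitz, so they define a fit. Under condition 2, soft decoupling then forces $k\equiv0$. Thus any slack in $\beta$ rules it out, unless every document is observed with certainty at some position.*

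A finite set lies on a curve, so the two notions can differ on a finite collection. The next theorem limits the difference.

**Theorem 2 (Finite Collections).** *Let $\mathcal X$ be finite with at least two points, and let $d_x$ be the distance from $x$ to its nearest neighbor. Suppose all click rates are at least $e^{-T}$. If soft decoupling holds, then*

$$\sum_{x\in\mathcal X}\min\{1,\beta d_x\}\,H(x)\le T.$$

*For $t>0$, equality is attained for every size of $\mathcal X$.*

**Remark 3.** *The right side does not involve the number of documents. If $N$ documents at mutual distance at least $d$ are softly decoupled, their average hard error is at most $T/(N\min\{1,\beta d\})$.*

### 4.3 Approximate Decoupling

In practice it suffices to order most pairs correctly. To study this goal, we quantify how widely the documents are spread.

**Assumption 2 (Feature Dimension).** *There are $s>1$ and $M>0$ such that, for every $u>0$, each closed ball of radius $u\sqrt l$ has $\mu$-measure at most $(Mu)^s$.*

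The unit ball has volume at most $(2\pi e/l)^{l/2}$. Hence every distribution with density at most $1$ satisfies the assumption with $s=l$ and $M=\sqrt{2\pi e}$. Smaller $s$ covers features of lower intrinsic dimension.

**Theorem 3 (Lower Bound of the Soft Error).** *Suppose Assumption 2 holds and all click rates are at least $e^{-T}$. Let $\delta,q>0$ satisfy $\Pr[H(X)\ge\delta]\ge q$, and put $h=q\delta/T$. Then*

$$K\ \ge\ \frac q{18}\min\left\{\frac h{16},\ \Big(\frac{\beta h}{56M}\Big)^{s/(s-1)}\right\}.$$

This holds for every instance and any number of positions. Two positions already attain it.

**Theorem 4 (Tightness).** *Let $l\ge2$, $\beta>0$, $t\le1/6$, $T\ge4$ and $\delta,q\in(0,1]$, and put $h=q\delta/T$. There is an instance with two positions, with $\mu$ uniform on a set of volume $1$ and all click rates at least $e^{-T}$, such that $\Pr[H(X)=\delta]=q$ and*

$$K\ \le\ q\min\left\{5h,\ 14\,(32\beta h)^{l/(l-1)}\right\}.$$

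In this parameter range, among distributions with density at most $1$, the smallest possible soft error is therefore

$$\Theta\Big(q\min\big\{h,\ (\beta h)^{l/(l-1)}\big\}\Big),$$

with constants independent of $l,\beta,t,T,\delta$ and $q$.

**Remark 4.** *With two features, the soft error can be quadratically smaller than the hard error. Once $l\ge1+\log(1/(\beta h))$, the expression above is of order $qh\min\{1,\beta\}$, which is linear in $\delta$. Linear dependence is also what one obtains with no cancellation at all. Indeed, if $H\le\delta$ everywhere, only pairs with $|\log r(X)-\log r(Y)|\le2\delta$ can be reversed. If $\log r(X)$ has density at most $D/T$, this gives $K\le4D\delta/T$.*

**Remark 5.** *One may read $\mu$ as the candidate distribution of one query. The random fits in the proof of Theorem 3 do not depend on $\mu$, so for fixed $\delta$ the bound can be averaged over queries.*

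## 5 Model Extensions

We now consider three variations that arise in implementations.

**Inexact Click Prediction.** Replace the equation $\hat r\hat o_p=c_p$ by the requirement that $\hat r(x)\hat o_p(x)$ lie in a given interval $I_p(x)$, and require $\hat r\ge e^{-T}$. The interval may be a confidence interval, or $[0,1]$ if $x$ was never shown at position $p$. The bound of Theorem 3 holds unchanged whenever two such models satisfy $r''\ge e^\delta r'$ on a set of measure $q$ (§ B.7).

**Differentiable Models.** Suppose the click rates and all fits are required to be differentiable. The minimum in Lemma 1 can then be smoothed (§ B.7). Soft decoupling on $\mathbb R^l$, $l\ge2$, still implies hard decoupling. If two differentiable fits satisfy $r''\ge e^\delta r'$ on a set of measure $q$, the bound of Theorem 3 holds with $\delta/2$ in place of $\delta$.

**Logarithmic Constraints.** Constraining $\log\hat o_p$ makes the Lipschitz condition scale invariant, so shrinking frees no budget. For smooth models, this restores only the freedom of one global constant.

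**Theorem 5 (Logarithmic Scale).** *Let $\mathcal X=\mathbb R^l$ with $l\ge2$. In Definition 1, replace the Lipschitz condition by the requirement that $\log\hat o_p$ be continuously differentiable with $\|\nabla\log\hat o_p\|\le\beta$. Under Assumption 1, soft decoupling holds if and only if every fit is a constant multiple of $r$.*

In this setting, identifiability in the sense of [4] is thus necessary for ranking as well as sufficient.

## 6 Conclusion

We compared the two goals of individual-level ULTR. Under Lipschitz and Bernoulli constraints, the order of all documents is determined only when their relevance values are, unless part of the feature set lies on a curve. For approximate recovery, the best possible gain is governed by the exponent $l/(l-1)$, which tends to $1$ with the number of features. A larger gain requires a different kind of assumption, such as a restriction on the ranking model or a monotone relation between observation and relevance.

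**Limitations.** (1) Like Definition 2, our results concern all fits. They do not say which fit a gradient penalty or a particular optimizer selects. They are consistent with the experiments of [3] and with guarantees for well-separated pairs. (2) The instance in Theorem 4 is irregular, and regular instances may have larger soft error. (3) On the logarithmic scale, we prove only the exact equivalence.

# Appendix

## A Extended Related Work

The interval $[\underline r(x),\overline r(x)]$ is a partial identification bound. Khan et al. [10] derive such bounds from Lipschitz assumptions in off-policy evaluation, where the target is a mean.

Several of our tools are standard. The random cosines in § B.4 are a variant of random Fourier features [15]. The snake ordering in § B.5 and its $N^{1-1/l}$ scaling come from the traveling salesman literature [6]. Lemma 3 is an elementary case of the principle that typical 1-Lipschitz maps preserve length [2, 11], and we include its short proof.

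We use two classical facts without proof.

- A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant [12].
- If $Z$ is uniform on a box with longest side $w$ and $g$ is $L$-Lipschitz, then $\operatorname{Var}g(Z)\le(Lw/\pi)^2$. This follows from the Poincaré inequality for a box.

## B Proofs of the Theorems

### B.1 Proofs of Lemmas 1 and 2

**Lemma 1.** Let $o:\mathcal X\to[0,1]$ be $\beta$-Lipschitz, and label $x,y$ so that $m(x)\le m(y)$. Then

$$
\begin{aligned}
|m(y)o(y)-m(x)o(x)|&\le m(x)|o(y)-o(x)|+o(y)\big(m(y)-m(x)\big)\\
&\le\beta\|x-y\|\big(m(x)+1-m(x)\big).
\end{aligned}
$$

So $mo$ is $\beta$-Lipschitz.

Write $o'_p,o''_p$ for the observation models of $r',r''$. The observation model of $\hat r=\min\{r'',r'/m\}$ is $\max\{o''_p,\,mo'_p\}$. It is $\beta$-Lipschitz and lies between $o''_p\ge t$ and $1$. Finally, $0<\hat r\le r''\le1$. ∎

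**Lemma 2.** Let $g=3\delta/4\pm\delta\psi/4$. This function is $(\beta\delta/2)$-Lipschitz with values in $[\delta/2,\delta]$. Put $m=e^{-g}$. If $m(x)\le m(y)$, then

$$m(y)-m(x)\le m(y)\big(g(x)-g(y)\big)\le\beta\|x-y\|\,m(y)\,\delta/2,$$

while

$$1-m(x)\ge1-m(y)=m(y)\big(e^{g(y)}-1\big)\ge m(y)\,\delta/2.$$

Hence $m$ is a damper, and $\min\{r'',e^gr'\}$ is a fit. It equals $e^gr'$ on $S$, because $g\le\delta$.

For $x,y\in S$, let $a=\log r'(x)-\log r'(y)$ and $b=\frac\delta4(\psi(x)-\psi(y))$. The two fits have log-ratios $a+b$ and $a-b$. These have strictly opposite signs when $|a|<|b|$. ∎

### B.2 Proof of Theorem 1

**Condition 2 implies condition 1.** Suppose soft decoupling holds and there are two distinct fits $r',r''$. Their ratio $r''/r'=o'_1/o''_1$ is continuous. After possibly exchanging them, there are $\delta>0$ and a nonempty relatively open set $S$, of diameter at most $1/(2\beta)$, on which $r''\ge e^\delta r'$.

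Fix distinct $x,y\in S$. Put $v=(y-x)/\|y-x\|$ and $\psi(\cdot)=\sin(2\beta\langle v,\cdot-x\rangle)$. Then

$$\psi(y)-\psi(x)=\sin(2\beta\|x-y\|)\ge\beta\|x-y\|.$$

Under soft decoupling, no two fits order a pair strictly oppositely. So (1) fails, and

$$|\log r'(x)-\log r'(y)|\ge\tfrac{\beta\delta}4\|x-y\|\quad\text{for all }x,y\in S.$$

Thus $-\log r'$ maps $S$ injectively into $[0,\infty)$ and has a Lipschitz inverse. Extending each coordinate of this inverse to $[0,\infty)$ gives a Lipschitz curve containing $S$. This contradicts condition 2.

**Condition 1 implies condition 2.** Suppose a nonempty relatively open set $U$ lies on a Lipschitz curve $\gamma$. By rescaling time, take $\gamma$ to be 1-Lipschitz. Choose $x_0\in U$ and define $V\subseteq U$ as follows.

- If $x_0$ is isolated in $\mathcal X$, put $V=\{x_0\}$.
- Otherwise, choose $x_1\in\mathcal X\setminus\{x_0\}$ so close to $x_0$ that $\rho=\|x_1-x_0\|\le1/(4\beta)$ and $V=\{x\in\mathcal X:\|x-x_0\|<\rho\}$ lies in $U$.

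For $x\in V$, choose $\tau(x)$ with $\gamma(\tau(x))=x$. Consider the instance

$$o_p\equiv1,\qquad r=\tfrac12e^{-2\beta\tau}\ \text{ on }V,\qquad r=1\ \text{ off }V.$$

Every fit equals $1$ off $V$ and is at most $1$ on $V$. For soft decoupling, it therefore suffices to check pairs within $V$, and only the second case needs an argument.

In that case $\hat o_1(x_1)=1$, so $\hat o_1\ge1-2\beta\rho\ge1/2$ on $V$. Hence $\log\hat o_1$ is $2\beta$-Lipschitz on $V$. If $\tau(x)\le\tau(y)$, then

$$\log\hat r(x)-\log\hat r(y)\ge2\beta\big(\tau(y)-\tau(x)\big)-2\beta\|x-y\|\ge0.$$

So soft decoupling holds.

Hard decoupling fails, because

$$\hat o_p=\max\{t,\ 1/2,\ 1-\beta\operatorname{dist}(\cdot,\mathcal X\setminus V)\}$$

defines a fit with $\hat o_p(x_0)<1$. Here the distance to the empty set is $\infty$.

For the last assertion, a Lipschitz curve has zero volume when $l\ge2$. For $l=1$, the set $(0,1)$ lies on one. ∎

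### B.3 Proof of Theorem 2

List the documents so that $r(x_1)\le\dots\le r(x_N)$. Write $H_i=H(x_i)$, $a_i=\min\{1,\beta d_{x_i}\}$ and $z_i=\log\underline r(x_i)$.

Fix $i<N$. Define $m(x_i)=e^{-H_i}$, and $m=a_i+(1-a_i)e^{-H_i}$ elsewhere. The two values differ by $a_i(1-e^{-H_i})$, so $m$ is a damper. By convexity of the exponential, $m(x_{i+1})\ge e^{-(1-a_i)H_i}$.

By Lemma 1, $\hat r=\min\{\overline r,\underline r/m\}$ is a fit. Soft decoupling gives

$$z_i+H_i=\log\hat r(x_i)\le\log\hat r(x_{i+1})\le z_{i+1}+(1-a_i)H_i.$$

Thus $a_iH_i\le z_{i+1}-z_i$. Also $a_NH_N\le-z_N$, since $\overline r\le1$. Summing gives $\sum_ia_iH_i\le-z_1$. This is at most $T$, because $\underline r\ge c_1\ge e^{-T}$.

For equality, take $N$ documents $y_1,\dots,y_N$ at mutual distance at least $1/\beta$, with $o_p\equiv1$ and $r(y_i)=t^i$. The fits are exactly the functions with $\hat r(y_i)\in[t^i,t^{i-1}]$. Soft decoupling holds, and both sides equal $N\log(1/t)$. ∎

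### B.4 Proof of Theorem 3

Put $r'=\underline r$, $r''=\overline r$ and $S=\{H\ge\delta\}$. The claimed bound increases with $q$, so we may assume $\mu(S)=q$. The function $z=\log r'$ takes values in $[-T,0]$. Since $e^\delta r'\le1$ on $S$, we have $\delta\le T$ and hence $h\le q$.

**Step 1: A random function that separates distant documents.** Draw independently $\xi$ uniform on $\{-1,1\}^l$, $W$ uniform on $[0,1]$, and $\theta$ uniform on $[0,2\pi]$. The function

$$\psi(x)=\cos\big(2\beta W\langle\xi,x\rangle/\sqrt l+\theta\big)$$

is $2\beta$-Lipschitz. We claim that, whenever $\|x-y\|\ge u\sqrt l$,

$$\Pr\big[\,|\psi(x)-\psi(y)|\ge\min\{\beta u/7,\ 1/2\}\,\big]\ge1/16.\tag{2}$$

Put $a=\beta|\langle\xi,x-y\rangle|/\sqrt l$. Then

$$|\psi(x)-\psi(y)|=2\,|\sin(Wa)|\,|\sin\theta'|,$$

where $\theta'$ is uniform modulo $2\pi$ given $\xi$ and $W$. We treat the three sources of randomness in turn.

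- We have $\mathbb E\langle\xi,v\rangle^2=\|v\|^2$ and $\mathbb E\langle\xi,v\rangle^4\le3\|v\|^4$. By the Paley–Zygmund inequality, $a\ge\beta u/2$ with probability at least $(3/4)^2/3=3/16$.
- Given $a$, we have $|\sin(Wa)|\ge\min\{a/\pi,1/2\}$ with probability at least $1/2$. For $a\le\pi/2$, this holds whenever $W\ge1/2$. For $a>\pi/2$, the set where $|\sin|\ge1/2$ fills at least $4/7$ of $[0,a]$, with the minimum at $a=7\pi/6$.
- Given $\xi$ and $W$, we have $|\sin\theta'|\ge1/2$ with probability $2/3$.

The product of these probabilities is $1/16$, and $2\pi<7$. This proves (2).

**Step 2: Many distant documents are nearly tied.** Define

$$\varepsilon_0=\min\Big\{\frac h{16},\Big(\frac{\beta h}{56M}\Big)^{s/(s-1)}\Big\},\qquad N=\Big\lfloor\frac q{2\varepsilon_0}\Big\rfloor+1,\qquad\varepsilon=\frac q{2N},\qquad u=\frac{\varepsilon^{1/s}}M.$$

Since $q/(2\varepsilon_0)\ge8$, we have $8\varepsilon_0/9\le\varepsilon<\varepsilon_0$.

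Partition $[-T,0]$ into $N$ intervals of equal length. By Cauchy–Schwarz, with probability at least $q^2/N=2q\varepsilon$, both $X$ and $Y$ lie in $S$ and their $z$-values lie in the same interval. By Assumption 2,

$$\Pr\big[X\in S,\ \|X-Y\|\le u\sqrt l\,\big]\le q\varepsilon.$$

So there is a set $G\subseteq S\times S$, of measure at least $q\varepsilon$, on which

$$\|x-y\|>u\sqrt l\qquad\text{and}\qquad|z(x)-z(y)|\le T/N=2\delta\varepsilon/h.$$

**Step 3: Reversing the near ties.** The inequality $\varepsilon<\varepsilon_0$ gives $\varepsilon<h/16$ and $\varepsilon^{1-1/s}<\beta h/(56M)$. Together these say that

$$\frac{2\delta\varepsilon}h<\frac\delta4\min\Big\{\frac{\beta u}7,\frac12\Big\}.$$

By (2), each pair in $G$ satisfies (1) with probability at least $1/16$. By Fubini's theorem and Lemma 2, some realization of $\psi$ gives two fits that disagree on a set of pairs of measure at least $q\varepsilon/16\ge q\varepsilon_0/18$. ∎

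### B.5 Proof of Theorem 4

We first build an observation function that uses its whole Lipschitz budget in every direction, which forces the error of any fit to vary slowly. We then arrange relevance along a space-filling path.

Let $Q=[0,q^{1/l}]^l$, and let $A$ be its set of rational points. Write $V_J(f)$ for the total variation of $f$ along a segment $J$.

**Lemma 3.** *For every $b>0$, there is a 1-Lipschitz $f:Q\to[-b,b]$ such that $V_J(f)=|J|$ for every segment $J$ with endpoints in $A$.*

*Proof.* The 1-Lipschitz functions on $Q$ form a complete metric space in the uniform distance. Each set $G_{J,k}=\{f:V_J(f)>|J|-1/k\}$ is open, because $V_J$ is a supremum of continuous functionals.

To see that it is dense, take any $f$ and $\eta>0$. Cut $J$ into pieces of length at most $\eta$. On each piece, join the endpoint values of $f$ by going up with slope $1$ and then down with slope $-1$. This gives a 1-Lipschitz function $f_1$ on $J$, within $\eta$ of $f$, whose variation is $|J|$. Extend $f_1$ to a 1-Lipschitz function on $Q$. Then

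$$\max\{f-\eta,\ \min\{f+\eta,\ f_1\}\}$$

is 1-Lipschitz, lies within $\eta$ of $f$, and equals $f_1$ on $J$.

By Baire's theorem, the intersection of the countably many sets $G_{J,k}$ is dense. It therefore contains a function within $b$ of zero. ∎

**Step 1: The instance.** Take $f$ from Lemma 3 with $b=1/(4\beta)$. On $Q$, put

$$o_1=\tfrac34+\beta f,\qquad o_2=\tfrac34-\beta f.$$

Let $N$ be a power of two, chosen below. Halving the coordinates cyclically partitions $Q$ into a grid of $N$ congruent boxes, with longest side $w\le2(q/N)^{1/l}$. Number the boxes $1,\dots,N$ in snake order, so that consecutive boxes share a face. Let $i(x)$ be the index of the box containing $x$. With $\Delta=T/(2N)$, put

$$r(x)=e^{-\delta-\Delta i(x)}\ \text{ on }Q\setminus A,\qquad r(x)=e^{-\delta}\ \text{ on }A.$$

The set $A$ has measure zero, and serves only to cap the scale of the fits.

If $q<1$, add a cube of volume $1-q$ at distance at least $1/\beta$ from $Q$, with $r=o_1=o_2=1$ on it. Lipschitz constraints between the two cubes are vacuous. Every fit equals $1$ on the added cube, so strict disagreements occur only within $Q$. Let $\mu$ be uniform on the union.

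All click rates are at least $\frac12e^{-1-T/2}\ge e^{-T}$. The function $r$ is a fit. So is the function obtained by multiplying $r$ by $e^\delta$ on $Q$, since $e^{-\delta}o_p\ge1/(2e)>t$.

**Step 2: Every fit has a slowly varying error.** Let $\hat r$ be a fit, and put $\sigma=r/\hat r$ on $Q$. Both $\sigma o_1$ and $\sigma o_2$ are $\beta$-Lipschitz, so $\sigma$ is continuous. Since $\hat r\le1$, we have $\sigma\ge e^{-\delta}$ on $A$, and hence on all of $Q$.

The identity $\max\{|a+b|,|a-b|\}=|a|+|b|$ gives

$$\tfrac34|\sigma(x)-\sigma(y)|+\beta|\sigma(x)f(x)-\sigma(y)f(y)|\le\beta\|x-y\|.$$

Using $\beta|f|\le1/4$, we obtain

$$\tfrac12|\sigma(x)-\sigma(y)|\le\beta\big(\|x-y\|-\sigma(x)|f(x)-f(y)|\big).$$

Suppose $x,y\in A$ and $\sigma\ge\lambda>0$ on the segment $J=[x,y]$. Sum the last inequality over a partition of $J$, and let the variation sums of $f$ tend to $|J|$. This yields

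$$|\sigma(x)-\sigma(y)|\le2\beta(1-\lambda)\|x-y\|.\tag{3}$$

If $\sigma$ exceeded $1$ anywhere, a short segment with $\lambda>1$ would contradict (3). So $\sigma\le1$, and $H=\delta$ on $Q$.

Taking $\lambda=e^{-\delta}$ in (3) and using continuity shows that $\sigma$ is $2\beta(1-e^{-\delta})$-Lipschitz. Hence $g=\log(\hat r/r)=-\log\sigma$ takes values in $[0,\delta]$, and its Lipschitz constant is at most

$$2\beta(e^\delta-1)\le L:=4\beta\delta.$$

In the next two steps, probabilities are conditional on $X,Y\in Q$.

**Step 3: The linear bound.** Choose $N\ge T/\delta$. Since $0\le g\le\delta$, every fit follows the box order on pairs outside $A$ with $|i(x)-i(y)|\Delta>\delta$. The remaining pairs have probability at most

$$\frac{1+2\delta/\Delta}N=\frac1N+\frac{4\delta}T\le\frac{5\delta}T.$$

Multiplying by $q^2$ gives $K\le5qh$.

**Step 4: The bound with exponent $l/(l-1)$.** Put $\kappa=(32\beta\delta q^{1/l}/T)^{l/(l-1)}$, so that $q\kappa=(32\beta h)^{l/(l-1)}$. We show that $K\le14q^2\kappa$ for a suitable $N$. This is trivial if $\kappa>1$. Otherwise, choose the power of two with $1/(2\kappa)<N\le1/\kappa$. Then

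$$Lw\le8\beta\delta(q/N)^{1/l}\le T/(4N)=\Delta/2.$$

Fix a fit. Let $\bar g_i$ be the mean of $g$ on box $i$, and put $\zeta(x)=g(x)-\bar g_{i(x)}$. Consecutive boxes are translates by a vector of length at most $w$, so $|\bar g_{i+1}-\bar g_i|\le\Delta/2$. The Poincaré inequality gives

$$\mathbb E|\zeta(X)|\le Lw/\pi\le\Delta/(2\pi).$$

For $x,y\notin A$ with $i(x)<i(y)$,

$$\log\hat r(x)-\log\hat r(y)\ge\big(i(y)-i(x)\big)\Delta/2-|\zeta(x)|-|\zeta(y)|.$$

So on a pair from different boxes, the fit can fail to follow the box order strictly only if

$$1\le|i(x)-i(y)|\le4\max\{|\zeta(x)|,|\zeta(y)|\}/\Delta.$$

Given $X$, at most $8|\zeta(X)|/\Delta$ other indices lie within $4|\zeta(X)|/\Delta$ of $i(X)$. By symmetry, the displayed event has probability at most

$$\frac{16\,\mathbb E|\zeta(X)|}{\Delta N}\le\frac8{\pi N}<\frac3N.$$

Two fits can disagree only if the pair shares a box or one of the fits departs from the box order. This has probability at most $1/N+6/N\le14\kappa$. Multiplying by $q^2$ gives $K\le14q(32\beta h)^{l/(l-1)}$.

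Taking the better of the two choices of $N$ completes the proof. ∎

### B.6 Proof of Theorem 5

Constant multiples of $r$ have the right order. Conversely, suppose soft decoupling holds and $w=\log(\hat r/r)$ is not constant for some fit $\hat r$. Since $w=\log o_p-\log\hat o_p$, it is continuously differentiable.

The open set $\{\nabla w\ne0\}$ is nonempty, and $w$ cannot vanish identically on it. Hence there are a closed ball $B$ and $\varepsilon>0$ with $|w|\ge\varepsilon$ and $\|\nabla w\|\ge\varepsilon$ on $B$.

The function $r'=\sqrt{r\hat r}$ is a fit, with observation models $o'_p=\sqrt{o_p\hat o_p}$. By the parallelogram law,

$$\|\nabla\log o'_p\|^2\le\beta^2-\tfrac14\|\nabla w\|^2\le\beta^2-\varepsilon^2/4\quad\text{on }B.$$

It follows that $e^gr'$ is a fit for every continuously differentiable $g$ supported in $B$ with $\|g\|_\infty+\|\nabla g\|_\infty$ small enough. The range constraints hold because $e^gr'$ lies between $r$ and $\hat r$ when $|g|\le\varepsilon/2$.

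Take a smooth cutoff $\chi$ supported in $B$ and equal to $1$ on a smaller ball $B'$. There is $\eta>0$ such that $g=\pm\eta\chi\langle v,\cdot\rangle$ is allowed for every unit vector $v$. Given $x,y\in B'$, choose $v$ parallel to $x-y$. The two resulting fits cannot disagree, so

$$|\log r'(x)-\log r'(y)|\ge\eta\|x-y\|.$$

As in § B.2, the ball $B'$ then lies on a Lipschitz curve, which is impossible for $l\ge2$. ∎

### B.7 Proofs of the Other Extensions

**Inexact click prediction.** Let $(r',o')$ and $(r'',o'')$ be admissible models, with predicted click rates $c'_p$ and $c''_p$. Put

$$\hat r=\min\{r'',r'/m\},\qquad\hat o_p=\max\{o''_p,mo'_p\}.$$

The Lipschitz and range constraints hold as in Lemma 1, and $\hat r\ge\min\{r',r''\}\ge e^{-T}$. With $a=1/r''$ and $b=m/r'$,

$$\hat r\hat o_p=\frac{\max\{c''_pa,\ c'_pb\}}{\max\{a,b\}}.$$

This lies between $c'_p$ and $c''_p$, and hence in $I_p(x)$. So Lemma 2 holds. Section B.4 uses only that lemma, the bound $r'\ge e^{-T}$, and the inequality $r''\ge e^\delta r'$ on $S$.

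**Differentiable models.** Put $\lambda=e^{-\delta/4}$. Round the corner of $v\mapsto\max\{1,\lambda v\}$ to obtain a convex, continuously differentiable $\varphi$ with

$$\varphi(v)=1\ \text{ for }v\le1,\qquad\varphi(v)=\lambda v\ \text{ for }v\ge\lambda^{-2}.$$

For $a,b>0$, define $\Phi(a,b)=a\varphi(b/a)$. Then $a\le\Phi(a,b)\le\max\{a,b\}$. At $v=b/a$,

$$\partial_b\Phi=\varphi'(v)\ge0,\qquad\partial_a\Phi=\varphi(v)-v\varphi'(v)\ge0.$$

The second inequality holds because the intercept of the tangent is nonincreasing in $v$ and eventually zero. Convexity also gives

$$\partial_a\Phi+\partial_b\Phi=\varphi(v)+(1-v)\varphi'(v)\le\varphi(1)=1.$$

So $\Phi$ is 1-Lipschitz for the maximum norm.

Define $\hat r$ by $1/\hat r=\Phi(1/r'',m/r')$. By homogeneity, its observation model is $\Phi(o''_p,mo'_p)$. Hence $\hat r$ is a fit, and it is differentiable whenever $r'$, $r''$ and $m$ are.

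Now take $m=e^{-g}$ with $g=3\delta/8\pm\delta\psi/8$, which is a damper by § B.1. On $S$ we have $mr''/r'\ge e^{\delta/2}=\lambda^{-2}$, so $\hat r=e^{\delta/4}e^gr'$ there. The constant factor does not affect the order, so criterion (1) holds with $\delta/2$ in place of $\delta$. The functions $\psi$ used in §§ B.2 and B.4 are smooth, so both arguments apply. ∎
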